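# The Theorems Behind ℓ-Diversity: Two Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Machanavajjhala, Kifer, Gehrke and Venkitasubramaniam derive ℓ-diversity from a formula for an adversary's belief about one individual after a generalized table is published. In their model the generalization is fixed, the table is a simple random sample from a finite population, and the adversary knows the population's joint distribution and that the individual was sampled. Their proof enumerates the possible worlds using products of multinomial and binomial coefficients.

We prove the same exact formula, in the same model, by computing one expectation in two ways. No worlds are enumerated. We also give a short proof of their second substantial result, which describes the counts that attain the adjusted entropy of a block containing at least one value that must be protected. That proof needs one application of Gibbs' inequality and no derivatives.

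## 1. Introduction

A hospital that publishes patient records usually coarsens attributes such as age and zip code, so that each patient is hidden in a block of similar records. This is the approach of k-anonymity [12]. The sensitive values in a block remain visible, however, and an adversary can combine them with what she knows about the population.

Machanavajjhala et al. [7] determined exactly what such an adversary should believe. Their Theorem 3.1 is the main result on which their paper rests: it makes Bayes-optimal privacy computable, and the ℓ-diversity principle is read off from it. The formula is short, and a small example suggests that its proof should be short too.

**An Example.** Suppose that 100 people in the population fall into a certain block. Forty have heart disease, and 1 of these is Japanese. Sixty have a viral infection, and 19 of these are Japanese. The published block, with nationality suppressed, shows two records of each condition. Alice knows that Umeko is Japanese and is in the block.

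Among the two heart patients in the table, the expected number of Japanese is $2\cdot\frac1{40}=\frac3{60}$. Among the two viral patients it is $2\cdot\frac{19}{60}=\frac{38}{60}$. Nothing distinguishes Umeko from the other Japanese, so she accounts for the same share of each number. Her odds of heart disease are therefore $3:38$. Our proof makes this reasoning precise.

### 1.1. Contributions and Paper Outline

After fixing the model (Section 2), we prove the belief formula (Section 3). The proof in [7] counts the admissible assignments of sensitive values, counts the compatible samples for each assignment, and extracts a factor that cancels. We replace all of this with two observations, each of which interchanges a pair of individuals.

We then turn to Theorem 4.1 of [7], on adjusted entropy (Section 4). Its original proof is the longest in that paper. It uses partial derivatives, an analysis of the unconstrained maximum, compactness, and a five-part lemma on weighted averages. We write down the maximizer and verify it directly.

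Both theorems are due to [7] and keep their numbers here. Our contribution is the proofs, which use no result from that paper. Section 5 credits related work, and Section 6 concludes.

## 2. Model and Notation

We use the model of [7] without change.

**Basic Notation.** The population $\Omega$ is finite. Each $\omega\in\Omega$ has a nonsensitive value $\omega[Q]$ and a sensitive value in a finite set $S$. A fixed generalization replaces each nonsensitive value $q$ by a coarser value $q^\star$.

Let $N_q$ be the number of individuals with nonsensitive value $q$, and let $N_{(q,s)}$ be the number of these with sensitive value $s$. Define $N_{q^\star}$ and $N_{(q^\star,s)}$ likewise for the individuals whose nonsensitive value generalizes to $q^\star$. The conditional frequencies in the population are

$$f(s\mid q)=\frac{N_{(q,s)}}{N_q},\qquad f(s\mid q^\star)=\frac{N_{(q^\star,s)}}{N_{q^\star}}.$$

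**Random Worlds.** A *world* is a pair $(\psi,Z)$. Here $\psi:\Omega\to S$ is an assignment of sensitive values that has the prescribed counts $N_{(q,s)}$, and $Z\subseteq\Omega$ is a sample of $n$ individuals. All worlds are equally likely.

The *generalized record* of $\omega$ is $(\omega[Q]^\star,\psi(\omega))$. A world *publishes* the multiset of generalized records of the members of $Z$. We write $n_{(q^\star,s)}$ for the multiplicity of $(q^\star,s)$ in a published table $T^\star$.

**The Adversary's Belief.** The adversary sees $T^\star$ and knows that an individual $X$ with $X[Q]=q$ was sampled. We assume that some world agrees with this evidence.

**Definition 2.1 (Observed belief).** *Among the worlds that publish $T^\star$ and have $X\in Z$, the fraction with $\psi(X)=s$ is denoted by $\beta_{(q,s,T^\star)}$.*

## 3. The Observed Belief

In this section we prove the main theorem (Section 3.1) and note what else the argument gives (Section 3.2).

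### 3.1. One Expectation, Computed Twice

The idea is to postpone conditioning on $X\in Z$. Until we do so, $X$ is interchangeable with everyone who has the same nonsensitive value.

**Theorem 3.1 ([7]).** *In the model of Section 2,*

$$\beta_{(q,s,T^\star)}=\frac{n_{(q^\star,s)}\dfrac{f(s\mid q)}{f(s\mid q^\star)}}{\displaystyle\sum_{s'\in S}n_{(q^\star,s')}\frac{f(s'\mid q)}{f(s'\mid q^\star)}},\tag{1}$$

*where the term for a value that does not occur in the population of $q^\star$ is read as $0$.*

*Proof.* Let $\Pr$ and $\mathbb E$ refer to the uniform distribution on all worlds that publish $T^\star$, whether or not $X\in Z$. Fix $s$ with $N_{(q^\star,s)}>0$; no other value can be assigned to $X$. Let $Y$ be the number of $\omega\in Z$ with $\omega[Q]=q$ and $\psi(\omega)=s$.

**Individuals with the same nonsensitive value.** Interchanging two individuals with nonsensitive value $q$, in both $\psi$ and $Z$, preserves the population counts and the published table. So all $N_q$ of them are equally likely to be counted by $Y$, and

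$$\mathbb E[Y]=N_q\,\Pr\big(X\in Z,\ \psi(X)=s\big).\tag{2}$$

**Individuals with the same generalized record.** Condition on $\psi$, and consider the $N_{(q^\star,s)}$ individuals with generalized record $(q^\star,s)$. Interchanging two of them in $Z$ preserves the published table, so they are equally likely to be sampled. Exactly $n_{(q^\star,s)}$ of them are sampled, so each is sampled with probability $n_{(q^\star,s)}/N_{(q^\star,s)}$. Since $N_{(q,s)}$ of them have nonsensitive value $q$,

$$\mathbb E[Y\mid\psi]=N_{(q,s)}\,\frac{n_{(q^\star,s)}}{N_{(q^\star,s)}}.\tag{3}$$

The right side of (3) does not depend on $\psi$, so it equals (2). Hence

$$\Pr\big(X\in Z,\ \psi(X)=s\big)=\frac{N_{(q,s)}}{N_q}\cdot\frac{n_{(q^\star,s)}}{N_{(q^\star,s)}}=\frac1{N_{q^\star}}\cdot n_{(q^\star,s)}\frac{f(s\mid q)}{f(s\mid q^\star)}.$$

Dividing by the sum over $s$, which is $\Pr(X\in Z)$, gives (1). □

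### 3.2. Uncertain Background Knowledge

The proof used the uniform distribution only through its invariance under the two interchanges. It therefore also applies to an adversary who is unsure of the population counts. Let $\psi$ now be any map $\Omega\to S$, so that the counts $N_{(q,s)}$ are random.

**Corollary 3.1.** *Suppose that the prior probability of a world depends only on its population counts and the table it publishes, and that the adversary's evidence has positive probability. Then her posterior probability that $\psi(X)=s$ is proportional, as a function of $s$, to*

$$n_{(q^\star,s)}\;\mathbb E\!\left[\frac{N_{(q,s)}}{N_{(q^\star,s)}}\right].$$

*The expectation is conditional on $T^\star$ alone, and the expression is read as $0$ when $n_{(q^\star,s)}=0$.*

*Proof.* If $n_{(q^\star,s)}=0$, a sampled $X$ cannot have value $s$. Otherwise $N_{(q^\star,s)}>0$ in every world that publishes $T^\star$. Both interchanges preserve the counts and the table, and hence the probability of a world. So (2) and (3) still hold. Average (3) over $\psi$ and compare with (2). □

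## 4. Adjusted Entropy

Entropy ℓ-diversity [9, 7] requires the sensitive values in each block to have entropy at least $\log\ell$. When some "don't-care" values may be disclosed, [7] allows their counts to be lowered before the entropy is measured. In this section we find the best way to lower them.

All logarithms are natural, and $0\log0=0$. For a nonzero vector $y$ with nonnegative entries, write

$$|y|=\sum_k y_k,\qquad \hat H(y)=\sum_k\frac{y_k}{|y|}\log\frac{|y|}{y_k},\qquad M(y)=\frac{\sum_k y_k\log y_k}{|y|}.$$

These last two quantities are the *normalized entropy* and the *log-entropic mean* of $y$.

Let $p_1,\dots,p_m$, with $m\ge1$, be the counts of the protected values in a block, and let $\phi_1,\dots,\phi_r$ be the counts of the don't-care values. As in the appendix of [7], these are arbitrary positive numbers. Values with count zero play no role and are omitted.

**Definition 4.1 (Adjusted entropy [7]).** *The adjusted entropy of the block is the supremum of $\hat H(x_1,\dots,x_r,p_1,\dots,p_m)$ over $0\le x_i\le\phi_i$.*

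For a cutoff $\tau\ge0$, let $\log\mu(\tau)$ be the log-entropic mean of the list consisting of all the $p_j$ and those $\phi_i$ with $\phi_i\le\tau$. Call $\tau$ *admissible* if $\mu(\tau)<\phi_j$ whenever $\phi_j>\tau$. In words, every count above the cutoff can be lowered to $\mu(\tau)$.

**Theorem 4.1 ([7]).** *For positive $p_1,\dots,p_m$ ($m\ge1$) and $\phi_1,\dots,\phi_r$, the supremum in Definition 4.1 is attained at a unique vector $(c_1,\dots,c_r)$. Let $\theta=\max(\{\phi_i: c_i=\phi_i\}\cup\{0\})$. Then $c_j=\phi_j$ if $\phi_j\le\theta$, and $c_j=\mu(\theta)$ if $\phi_j>\theta$. Moreover, $\theta$ is the smallest admissible cutoff.*

We use Gibbs' inequality [4, Theorem 2.6.3], a consequence of $\log u\le u-1$. It states that probability vectors $a$ and $b$, with $b$ positive, satisfy $-\sum_k a_k\log a_k\le-\sum_k a_k\log b_k$, with equality only if $a=b$.

*Proof.* The function

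$$F(u)=\sum_j p_j\log\frac u{p_j}+\sum_{i:\,\phi_i\le u}\phi_i\log\frac u{\phi_i}$$

is continuous on $(0,\infty)$ and increases from $-\infty$ to $\infty$. Let $t$ be its zero. Put $c_i=\min(\phi_i,t)$ and $z=(c,p)$.

**The maximizer.** For every $y=(x,p)$ with $0\le x_i\le\phi_i$,

$$\hat H(y)\le\sum_k\frac{y_k}{|y|}\log\frac{|z|}{z_k}=\log\frac{|z|}t+\frac1{|y|}\sum_k y_k\log\frac t{z_k}\le\log\frac{|z|}t+\frac{F(t)}{|y|}=\log\frac{|z|}t.\tag{4}$$

The first inequality is Gibbs'. The second holds because $x_i\log(t/c_i)$ is $0$ when $\phi_i>t$, and is at most $\phi_i\log(t/\phi_i)$ otherwise. Both are equalities when $y=z$. Equality in the first forces $y$ to be proportional to $z$, and then $y=z$ because they share the entry $p_1>0$. So $c$ is the unique maximizer.

**The cutoff.** We have $c_i=\phi_i$ exactly when $\phi_i\le t$. Hence $\theta\le t$, and $\phi_i\le\theta$ exactly when $\phi_i\le t$. The equation $F(t)=0$ now rearranges to $t=\mu(\theta)$. This gives the stated form of $c$ and shows that $\theta$ is admissible.

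If $0\le\tau<\theta$, delete from $F(t)=0$ the nonnegative terms with $\phi_i>\tau$. The resulting inequality rearranges to $\mu(\tau)\ge t$, so $\mu(\tau)\ge\theta$. But $\theta$ is one of the $\phi_j$ and exceeds $\tau$. Thus $\tau$ is not admissible. □

The strict inequality in the definition of admissibility follows the appendix of [7], where a count that stays at its upper bound is regarded as fixed. Allowing equality would not change the vector. A cutoff $\tau<\theta$ could then qualify only if $\mu(\tau)=\theta=t$ and every $\phi_j>\tau$ is at least $t$, in which case it again produces $c$.

Equation (4) also shows that the adjusted entropy is $\log(|z|/t)$. For the example in [7], with $p=(3,4)$ and $\phi=(11,10,3,2)$, we have $\log t=M(3,4,3,2)\approx1.127$. So $|z|/t=2+12/t\approx5.89$, and the block is entropy ℓ-diverse for ℓ up to this value.

## 5. Related Work

### 5.1. Posterior Beliefs

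The closest work is [7], which contains the only earlier proofs of the two theorems that we know of. Its random-worlds model follows Bacchus et al. [1].

Martin et al. [8] study an adversary who knows exactly who is in each block. With no further knowledge, equally likely assignments then give the observed frequency in the block as her belief. Li et al. [6] use an expression of the same shape as (1) to approximate posterior beliefs under a different model of background knowledge. Kifer [5] uses exchangeability to analyze an adversary who learns from the published table. The dependence on $T^\star$ of the expectation in Corollary 3.1 reflects that kind of learning.

Our tools are classical. Equation (2) is linearity of expectation combined with symmetry. Equation (3) is the usual computation of inclusion probabilities in a stratified sample [3]. Formula (1) also has the form of the standard correction of a classifier for changed class frequencies [11].

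### 5.2. Entropy Maximization

Verifying a proposed maximizer with Gibbs' inequality is a textbook method [4, Chapter 12]. Cutting all coordinates off at a common level is familiar as water-filling. Oikonomou [10, Lemma 4.1] gives such a solution for entropy under upper bounds when the total is prescribed. Cambie and Dong [2] treat normalized entropy with some entries fixed and the others free. In Theorem 4.1 there are upper bounds and the total varies. We handle the varying denominator by choosing $t$ so that $F(t)=0$, in the spirit of Dinkelbach's method for maximizing a ratio [13].

## 6. Conclusions and Future Work

The belief formula of [7] follows from two symmetries: one among individuals who share a nonsensitive value, and one among individuals who share a generalized record. The description of adjusted entropy follows from the single chain of inequalities (4).

Both symmetries rely on the generalization being fixed. If the publisher chooses it after inspecting the ungeneralized sample, the second interchange can alter the published table. It would be useful to know which anonymization algorithms preserve this symmetry.
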